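\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\newcommand{\Qall}{\mathbf Q_\kappa}
\newcommand{\Qrev}{\mathbf Q_\kappa^{\mathrm{rev}}}
\newcommand{\Ray}{\operatorname{Ray}}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{Extremal Elements of Imprecise Markov Semigroups and their Isoparametric Rigidity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The ergodic theorems of Caprio and Chen for compact imprecise Markov semigroups rest on the existence of a least and a greatest model for a given observable $f$. We ask for which observables such models exist, when the state space is a closed weighted Riemannian manifold of dimension at least two and the drift is known up to an error $\kappa$. We first prove that a greatest model exists if and only if switching between models does not increase the long-term upper expectation of $f$. This holds even when only reversible models are allowed, in which case the proof goes through optimal transport. We then characterize the bounded measurable observables with this property. In the reversible case, a nonconstant $f$ must be constant on the leaves of a global isoparametric foliation, and the remaining condition is one-dimensional. For arbitrary drifts, the only further examples are nonlinear eigenfunctions, and there are none if a least model is also required. In particular, on a surface of negative Euler characteristic, or for a generic metric on any closed manifold, no nonconstant observable has a greatest reversible model, and switching always strictly widens the long-term bounds.
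\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Suppose that the dynamics of a diffusion are only known to belong to a family $\mathbf Q$ of Markov semigroups, and that we wish to bound the expectation $P_tf(x)$ of an observable $f$. The most favorable situation is that one member of the family maximizes $P_tf(x)$, and another minimizes it, for all horizons $t$ and all initial states $x$ at once. Robust inference on $f$ then reduces to the study of two ordinary Markov processes.

This is the starting point of \citet{cc}, who call $\mathbf Q$ an \emph{imprecise Markov semigroup}. They order its members by their action on $f$, and give an abstract compactness condition under which least and greatest elements exist. Separately, they study the Nisio semigroup, in which one may switch between models over time. They observe that its limit $\mathcal R(f)$ is at least the largest stationary expectation of $f$, and that the inequality may be strict.

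Our goal is to answer the following question: \emph{which observables have extremal models?} We consider the two simplest families that express ambiguity around a diffusion on a manifold. In the first, the drift is known up to an error of size $\kappa$. In the second, all models are reversible, and the logarithm of the invariant density is known up to a $\kappa$-Lipschitz function.

The answer has two parts. Theorem~\ref{thm-switch} joins the two halves of \citet{cc}: a greatest element exists exactly when their inequality for $\mathcal R(f)$ is an equality. Theorem~\ref{thm-main} shows that this one scalar identity constrains the geometry of the whole state space. Apart from an eigenfunction alternative, which adds no examples in the reversible case, the manifold must be swept out by parallel hypersurfaces of constant weighted mean curvature, on which $f$ is constant. These are the \emph{isoparametric} hypersurfaces of differential geometry. We assume no regularity of $f$, and no symmetry or analyticity of the metric.

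Let us place these results in the literature. Bounded drift ambiguity is the $\kappa$-ignorance of \citet{ce}. It is classical that, in Euclidean space, pushing toward the origin at full strength is optimal for radially decreasing payoffs \citep{benes,iw}. The sufficiency part of Theorem~\ref{thm-main} extends that idea, and our main contribution is the converse. On the long-term side, \citet{hlwz} show by example that the limit of a sublinear semigroup can differ from its long-run average. For $G$-Brownian motion on a closed manifold, \citet{fz} prove that the limit equals the volume mean for \emph{all} observables only when there is no ambiguity, and they give an example on the sphere where equality holds for one observable. We are not aware of an earlier classification of the observables for which a time-homogeneous model is optimal at every horizon.

Once we know that the level sets of $P_tf$ do not move, we meet a relative of the Matzoh ball soup problem \citep{ale}. The alternative between separated variables and isoparametric level sets is due, for diffusion equations in Euclidean domains, to \citet{saka} and \citet{mm}; see \citet{savo} for a related Riemannian result. Lemma~\ref{lem-dich} adapts their idea. In our problem, the invariance of the level sets must first be derived from an order relation. For reversible models this is delicate, because a gradient drift cannot be changed freely on a small set. We get around this with the mass balance along transport rays \citep{eg,klartag}.

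The paper is organized as follows. Section~\ref{prelim} introduces the two families, and Section~\ref{switch} relates extremal elements to switching. Section~\ref{round} contains the classification and its consequences. Section~\ref{general} treats ambiguity sets that are not balls, and Section~\ref{concl} concludes. The global geometric argument is in \ref{app-a}, and the background results that we use are stated in \ref{app-b}.

\section{Imprecise Markov Semigroups with Ambiguous Drift}\label{prelim}

Throughout, $E$ is a smooth, compact, connected Riemannian manifold without boundary, of dimension $n\ge2$, with distance $d$. We fix $V\in C^\infty(E)$ such that $\mu=e^{-V}\mathrm{vol}$ is a probability measure, and we set
\[
L=\Delta-\nabla V\cdot\nabla .
\]
By compactness, $\mathrm{Ric}+\nabla^2V\ge\rho$ for some $\rho\in\mathbb R$. This is the Bakry-\'Emery condition $CD(\rho,\infty)$. We write $B(E)$ for the bounded Borel functions, and call $f\in B(E)$ \emph{nonconstant} if it is not $\mu$-a.e.\ constant.

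For a bounded Borel vector field $b$, let $\mathbf P^b=(P^b_t)_{t\ge0}$ be the Markov semigroup generated by $L_b=L+b\cdot\nabla$, and let $\mu_b$ be its invariant probability. Their standard properties are listed as (F1)--(F4) in \ref{app-b}.

\begin{definition}[Ambiguous Drift]
For $\kappa>0$, let
\[
\Qall=\{\mathbf P^b:|b|\le\kappa\},\qquad
\Qrev=\{\mathbf P^{\nabla W}:\mathrm{Lip}(W)\le\kappa\}.
\]
The symbol $\mathbf Q$ stands for either family.
\end{definition}

All these models have the same carr\'e du champ. The model $\mathbf P^{\nabla W}$ is reversible, with invariant law proportional to $e^W\mu$.

\begin{definition}[Extremal Elements]
Let $f\in B(E)$. We call $\mathbf P\in\mathbf Q$ \emph{$f$-greatest} if $P'_tf\le P_tf$ on $E$, for all $t\ge0$ and all $\mathbf P'\in\mathbf Q$. We call it \emph{$f$-least} if it is $(-f)$-greatest.
\end{definition}

A family that is compact in the sense of \citet[Definition 9]{cc} has both elements. Hence the necessary conditions that we obtain are also necessary for compactness.

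Next, let $\overline T_tf=\sup_{\mathbf P\in\mathbf Q}P_tf$ be the static envelope. The Nisio semigroup is
\[
T_tf=\sup\bigl\{\overline T_{\tau_N}\cdots\overline T_{\tau_1}f:\ N\ge1,\ \tau_i\ge0,\ \tau_1+\dots+\tau_N=t\bigr\}.
\]
For $t>0$, all these functions are lower semicontinuous, hence Borel. The following routine lemma is proved in \ref{app-b}.

\begin{lemma}[Long-Term Limits]\label{lem-limit}
For $f\in B(E)$, the functions $T_tf$ converge uniformly to a constant $\mathcal R(f)$ as $t\to\infty$. With $\mathcal R^-(f)=-\mathcal R(-f)$, we have
\begin{equation}\label{gap}
\mathcal R^-(f)\le\min_{\mathbf P^b\in\mathbf Q}\mu_b(f),
\qquad
\max_{\mathbf P^b\in\mathbf Q}\mu_b(f)\le\mathcal R(f),
\end{equation}
and both extrema are attained.
\end{lemma}

These are the inequalities of \citet[Remark 6]{cc}. We now determine their equality cases.

\section{Extremal Elements and Switching}\label{switch}

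\begin{theorem}[Greatest Elements and the Nisio Semigroup]\label{thm-switch}
Let $f\in B(E)$, $\mathbf P^b\in\mathbf Q$, and $u(t)=P_t^bf$. The following are equivalent.
\begin{itemize}
\item[(i)] $\mathbf P^b$ is $f$-greatest in $\mathbf Q$.
\item[(ii)] For every $t>0$, we have $b\cdot\nabla u(t)=\kappa|\nabla u(t)|$ a.e.
\item[(iii)] $T_tf=u(t)$ for every $t\ge0$.
\item[(iv)] $\mathcal R(f)=\mu_b(f)$.
\end{itemize}
In particular, $\mathbf Q$ has an $f$-greatest element if and only if the second inequality in \eqref{gap} is an equality.
\end{theorem}

The main implication is (i)$\Rightarrow$(ii). It says that a model which beats all time-homogeneous competitors, or even just the reversible ones, also beats every switching strategy. We prove it in three lemmas. They rest on Duhamel's formula,
\begin{equation}\label{duhamel}
P_t^{b'}f-P_t^bf=\int_0^tP^{b'}_{t-\tau}\bigl[(b'-b)\cdot\nabla P^b_\tau f\bigr]\dd\tau ,
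\end{equation}
where the integral converges uniformly by (F1).

\begin{lemma}[First Variation]\label{lem-var}
If $\mathbf P^b$ is $f$-greatest in $\mathbf Q$, then for every $\mathbf P^{b'}\in\mathbf Q$,
\begin{equation}\label{FO}
D_{b'}(t):=\int_0^tP^b_{t-\tau}\bigl[(b'-b)\cdot\nabla u(\tau)\bigr]\dd\tau\le0
\quad\text{on }E,\text{ for all }t>0 .
\end{equation}
\end{lemma}

\begin{proof}
In both families the admissible drifts form a convex set. Apply \eqref{duhamel} to $b_\varepsilon=b+\varepsilon(b'-b)$ and divide by $\varepsilon$. By \eqref{duhamel} and (F1), $P^{b_\varepsilon}_\tau\to P^b_\tau$ in operator norm on $B(E)$, uniformly in $\tau\le t$. Letting $\varepsilon\to0$ gives \eqref{FO}.
\end{proof}

The next lemma shows that localizing a perturbation in space also localizes its effect in time. This is where we need $n\ge2$.

\begin{lemma}[Localization]\label{lem-loc}
If \eqref{FO} holds for every Borel field $b'$ with $|b'|\le\kappa$, then (ii) holds.
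\end{lemma}

\begin{proof}
Suppose that (ii) fails at time $t$. Put $e=\kappa\nabla u(t)/|\nabla u(t)|$ where $\nabla u(t)\ne0$. Since $\tau\mapsto\nabla u(\tau)$ is continuous in the uniform norm, there are $\eta\in(0,t)$ and a set $S$ of positive measure such that
\[
(e-b)\cdot\nabla u(\tau)\ge\eta\quad\text{on }S,\qquad t-\eta\le\tau\le t .
\]
Pick $x$ such that $S_\delta=\{y\in S:d(x,y)<\delta\}$ has positive measure for all $\delta>0$. Let $b'=e$ on $S_\delta$, and $b'=b$ elsewhere. For $\delta^2<\eta$, the kernel bounds (F2) give
\[
\frac{D_{b'}(t)(x)}{\mu(S_\delta)}\ge
c\eta\int_{\delta^2}^\eta\tau^{-n/2}\dd\tau
-2\kappa C\eta^{-n/2}\int_0^t\|\nabla u(\tau)\|_\infty\dd\tau .
\]
The last integral is finite, while the first diverges as $\delta\to0$. This contradicts \eqref{FO}.
\end{proof}

The perturbations just used are not gradients. Indeed, where $W$ is $\kappa$ times a smooth distance function, it has no $\kappa$-Lipschitz modification with small support at all. The reversible case therefore needs a global argument.

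\begin{lemma}[Reversible Competitors Suffice]\label{lem-rev}
Let $b=\nabla W$ with $\mathrm{Lip}(W)\le\kappa$. If \eqref{FO} holds for all $\mathbf P^{b'}\in\Qrev$, then it holds for all $\mathbf P^{b'}\in\Qall$.
\end{lemma}

\begin{proof}
\emph{Step 1: Transport Rays.} For $x\in E$, consider the compact set
\[
\Ray(x)=\{y\in E:|W(y)-W(x)|=\kappa d(x,y)\}.
\]
Let $G$ be the set where $W$ is differentiable, which has full measure. We claim that
\begin{equation}\label{rays}
x,y\in G,\quad y\in\Ray(x)\quad\Longrightarrow\quad\Ray(x)=\Ray(y).
\end{equation}
Let $z\in\Ray(x)$. If $W(x)$ lies between $W(y)$ and $W(z)$, then $z\in\Ray(y)$ by the triangle inequality. Suppose that $W(y),W(z)>W(x)$. Then $W$ grows at rate $\kappa$ along minimizing geodesics from $x$ to $y$ and to $z$, so both start with velocity $\nabla W(x)/\kappa$. One of them thus contains the other, and again $z\in\Ray(y)$. The case $W(y),W(z)<W(x)$ is analogous. Exchanging $x$ and $y$ proves \eqref{rays}.

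Let $(z_i)$ be dense in $E$, and put $\pi(x)=(d(z_i,\Ray(x)))_{i\ge1}$. The components of $\pi$ are lower semicontinuous, and $\pi(x)=\pi(y)$ if and only if $\Ray(x)=\Ray(y)$. In particular, the Borel map $(\pi,W)$ is injective. We call a bounded Borel function of $\pi$ a \emph{ray function}.

\emph{Step 2: Mass Balance.} The operator $L_b$ is self-adjoint in $\mathbb L^2(\mu_b)$. Let $\mathcal D$ be the linear span of its eigenfunctions. Fix $t>0$ and $\chi=\sum_i\chi_i\in\mathcal D$, where $L_b\chi_i=-\lambda_i\chi_i$. Define
\[
v_i=\int_0^te^{-\lambda_i(t-\tau)}u(\tau)\dd\tau,\qquad
\mathbf j=\sum_i\chi_i\nabla v_i,\qquad
\sigma=-\sum_i(\nabla\chi_i\cdot\nabla v_i+\chi_iL_bv_i).
\]
The improper integral defining $v_i$ converges in $H^2$, with $L_bv_i=u(t)-e^{-\lambda_it}f-\lambda_iv_i$. By symmetry of $P^b_t$ and integration by parts,
\begin{equation}\label{pairing}
\int\chi D_{b'}(t)\dd\mu_b=\int(b'-b)\cdot\mathbf j\dd\mu_b,
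\qquad
\int\nabla W'\cdot\mathbf j\dd\mu_b=\int W'\sigma\dd\mu_b,
\end{equation}
for every bounded $b'$ and every Lipschitz $W'$. In particular, $\int\sigma\dd\mu_b=0$.

Assume that $\chi\ge0$. By \eqref{pairing} and our hypothesis, $W$ maximizes $\int W'\sigma\dd\mu_b$ among $\kappa$-Lipschitz functions $W'$. Kantorovich-Rubinstein duality then provides a coupling of $\sigma^-\mu_b$ and $\sigma^+\mu_b$ concentrated on the pairs with $W(y)-W(x)=\kappa d(x,y)$. Its marginals are absolutely continuous, so it is concentrated on $G\times G$. By \eqref{rays}, almost all its pairs satisfy $\pi(x)=\pi(y)$ and $W(x)\le W(y)$. Hence, for every ray function $h$,
\begin{equation}\label{balance}
\int h\sigma\dd\mu_b=0,
\qquad\text{and}\qquad
\int h\,\psi(W)\sigma\dd\mu_b\ge0\quad\text{if }h\ge0,\ \psi\in C^1,\ \psi'\ge0 .
\end{equation}

\emph{Step 3: The Gradient Is Tangent to the Rays.} The first identity in \eqref{balance} is linear in $\chi$. Since $\mathcal D$ consists of bounded functions and contains the constants, it holds for all $\chi\in\mathcal D$. Consider the continuous bilinear form on $H^1\times H^2$
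\[
\Lambda_h(\zeta,v)=\int h\,(\nabla\zeta\cdot\nabla v+\zeta L_bv)\dd\mu_b .
\]
If $L_b\chi=-\lambda\chi$, we have shown that $\Lambda_h(\chi,\int_0^te^{\lambda\tau}u(\tau)\dd\tau)=0$ for all $t>0$. Differentiating in $t$, and using the density of $\mathcal D$ in $H^1$, we get
\begin{equation}\label{weak}
\Lambda_h(\zeta,u(t))=0,\qquad\zeta\in H^1,\ t>0 .
\end{equation}

Work in a chart, and let $\xi$ be $\nabla u(t)$ multiplied by a smooth cutoff. This field is continuous and belongs to $H^1$. Its divergence is bounded, because $L_bu(t)=\partial_tu(t)$ is. As $\mu_b$ has a positive Lipschitz density, \eqref{weak} gives $\int h\operatorname{div}(\eta\xi)\dd x=0$ for all test functions $\eta$. By (F5), the flow $X_s$ of $\xi$ preserves every ray function a.e.

Apply this to the components of $\pi$. For a.e.\ $x$ and all rational $s$, we obtain $X_s(x)\in\Ray(x)$. Divide the identity $|W(X_s(x))-W(x)|=\kappa d(X_s(x),x)$ by $|s|$, and let $s\to0$. Since the chart and the cutoff are arbitrary, it follows that
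\begin{equation}\label{tangent}
|\nabla W\cdot\nabla u(t)|=\kappa|\nabla u(t)|\quad\text{a.e.}
\end{equation}
By continuity in $t$, the null set can be taken independent of $t$. Thus, a.e., $\mathbf j$ is parallel to $\nabla W$, and it vanishes where $|\nabla W|<\kappa$.

\emph{Step 4: Orientation.} Let $\chi\ge0$ again. Integrating \eqref{weak} in time gives $\Lambda_h(\psi(W)\chi_i,v_i)=0$. Summing over $i$ and using \eqref{balance},
\[
\int h\,\psi'(W)\,\nabla W\cdot\mathbf j\dd\mu_b=\int h\,\psi(W)\sigma\dd\mu_b\ge0,
\]
for all ray functions $h\ge0$ and all continuous $\psi'\ge0$. Hence the image of the signed measure $(\nabla W\cdot\mathbf j)\mu_b$ under $(\pi,W)$ is nonnegative. An injective Borel map between Polish spaces generates the Borel $\sigma$-algebra of its domain, so $\nabla W\cdot\mathbf j\ge0$ a.e.

Together with Step 3, this gives $b\cdot\mathbf j=\kappa|\mathbf j|$ a.e. By \eqref{pairing}, we have $\int\chi D_{b'}(t)\dd\mu_b\le0$ whenever $|b'|\le\kappa$ and $0\le\chi\in\mathcal D$. Finally, $D_{b'}(t)$ is continuous, and $\mathcal D$ is dense in $C(E)$ and contains the constants. So \eqref{FO} holds.
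\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-switch}]
Lemmas \ref{lem-var}--\ref{lem-rev} give (i)$\Rightarrow$(ii). Assume (ii). Formula \eqref{duhamel}, applied to $u(t)$, gives $P^{b'}_\tau u(t)\le u(t+\tau)$ for all $t,\tau\ge0$ and $|b'|\le\kappa$. Equality holds for $b'=b$, so $\overline T_\tau u(t)=u(t+\tau)$, and (iii) follows. By (F3), (iii) implies (iv).

Assume (iv), and fix $t>0$. Letting $\tau\to\infty$ in $T_{\tau+t}f\ge P^b_\tau\overline T_tf$, we find
\[
\mu_b(\overline T_tf)\le\mathcal R(f)=\mu_b(u(t)).
\]
Since $\overline T_tf\ge u(t)$, these two functions agree a.e. By continuity, $P^{b'}_tf\le u(t)$ everywhere for all $\mathbf P^{b'}\in\mathbf Q$, which is (i). The last assertion follows because the maximum in \eqref{gap} is attained.
\end{proof}

\section{Rigidity -- Round Ambiguity}\label{round}

In this section, we find all the observables that satisfy Theorem~\ref{thm-switch}.(ii). We first need the relevant geometric notion.

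\begin{definition}[Isoparametric Fibration]\label{def-iso}
Let $I$ be a compact segment or a circle, of positive length, with interior $I^\circ$. An \emph{equidistant fibration} is a Lipschitz surjection $r:E\to I$ whose fibers are connected closed submanifolds, and which is smooth with $|\nabla r|=1$ over $I^\circ$. It is \emph{isoparametric} if, in addition, $Lr=\beta\circ r$ over $I^\circ$, for some function $\beta$.
\end{definition}

The last condition says that each regular fiber has constant weighted mean curvature. For $I=[0,\ell]$ and constant $V$, the function $\cos(\pi r/\ell)$ is then isoparametric in the sense of \citet{wang}. We write $m(s)\dd s$ for the image of $\mu$ under $r$. The density $m$ is smooth and positive on $I^\circ$.

Given a weight $M$ on a segment, its \emph{Neumann semigroup} is the semigroup on $\mathbb L^2(M)$ associated with the closure of the form $\int(\psi')^2M\dd s$ on Lipschitz functions.

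\begin{definition}[$\kappa$-Isoparametric Observable]\label{def-obs}
We call $f\in B(E)$ \emph{$\kappa$-isoparametric} if $f=\phi\circ r$ a.e., where $r:E\to I$ is an isoparametric fibration, and $I$ can be cut into finitely many segments $I_j$, with alternating signs $\epsilon_j=\pm1$, so that
\begin{itemize}
\item[(1)] $\epsilon_j\phi$ is nondecreasing on the interior of $I_j$;
\item[(2)] the evolutions $\Phi_j(t,\cdot)$ of $\phi|_{I_j}$ under the Neumann semigroups with weights $m(s)e^{\epsilon_j\kappa s}$ agree at every cut point, for all $t>0$.
\end{itemize}
\end{definition}

The basic example is a monotone $\phi$ on a segment. There are then no cut points, so (2) is void and $f$ is $\kappa$-isoparametric for every $\kappa$. In general, (2) says that the turning points of $\phi$ do not move.

\begin{definition}[$\kappa$-Eigenfunction]
We call $f$ a \emph{$\kappa$-eigenfunction} if it agrees a.e.\ with a $C^2$ solution of $Lf+\kappa|\nabla f|=c-\lambda f$, for some constants $c$ and $\lambda$.
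\end{definition}

We can now state our main result.

\begin{theorem}[Observables with Extremal Elements]\label{thm-main}
Let $\kappa>0$, and let $f\in B(E)$ be nonconstant.
\begin{itemize}
\item[(a)] $\Qrev$ has an $f$-greatest element if and only if $f$ is $\kappa$-isoparametric, with $\sum_j\epsilon_j|I_j|=0$ in case $I$ is a circle.
\item[(b)] $\Qall$ has an $f$-greatest element if and only if $f$ is $\kappa$-isoparametric or a $\kappa$-eigenfunction.
\item[(c)] $\Qall$ has both an $f$-greatest and an $f$-least element if and only if both $f$ and $-f$ are $\kappa$-isoparametric.
\end{itemize}
If $f$ is $\kappa$-isoparametric, the drift equal to $\epsilon_j\kappa\nabla r$ over $I_j$ gives an $f$-greatest element.
\end{theorem}

\subsection{Proof of the Classification}

We begin with sufficiency. Let $r$ be an isoparametric fibration. For $h\in C^\infty(E)$, let $\overline h(s)$ be the $\mu$-conditional mean of $h$ given $r=s$. For $\eta\in C_c^\infty(I^\circ)$, integration by parts gives
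\[
\int\eta(r)\,\nabla r\cdot\nabla h\dd\mu=-\int h\,(\eta'+\beta\eta)(r)\dd\mu .
\]
Taking $h=1$ shows that $m'=\beta m$. The general case then yields
\begin{equation}\label{average}
(\overline h)'=\overline{\nabla r\cdot\nabla h}.
\end{equation}
In particular, $\overline h$ is Lipschitz.

\begin{lemma}[Sufficiency]\label{lem-suff}
If $f$ is $\kappa$-isoparametric, then the drift $b=\epsilon_j\kappa\nabla r$ satisfies Theorem~\ref{thm-switch}.(ii). If $f$ is a $\kappa$-eigenfunction, then so does $b=\kappa\nabla f/|\nabla f|$, extended by zero.
\end{lemma}

\begin{proof}
In the second case $L_bf=c-\lambda f$, so $\nabla P^b_tf=e^{-\lambda t}\nabla f$ and we are done.

In the first case, condition (2) lets us glue the $\Phi_j$ into a function $\Phi(t,\cdot)$ which is a limit of Lipschitz functions in $H^1(I,m)$. Hence $u(t)=\Phi(t,r)$ belongs to $H^1(E)$. For $h\in C^\infty(E)$, test the equation for $\Phi_j$ against $\overline h(s)e^{-\epsilon_j\kappa s}$, and sum over $j$. By \eqref{average}, we get
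\[
\int h\,\partial_tu\dd\mu=-\int\nabla u\cdot\nabla h\dd\mu+\int h\,b\cdot\nabla u\dd\mu .
\]
Thus $\partial_tu=L_bu$. Since $u(t)\to f$ in $\mathbb L^2$ as $t\to0$, we have $u(t)=P_t^bf$.

It remains to see that $\epsilon_j\partial_s\Phi_j\ge0$, that is, that a Neumann semigroup preserves monotonicity. It suffices to check this for its resolvents. Let $\phi$ be nondecreasing, let $\lambda>0$, and let $\psi$ solve $(M\psi')'=\lambda(\psi-\phi)M$, with $q=M\psi'$ vanishing at both endpoints. Suppose that $q<0$ on a maximal interval $(s_1,s_2)$. There $\psi-\phi$ is decreasing, and its integral against $M$ is zero because $q(s_1)=q(s_2)=0$. So $q(s)=\lambda\int_{s_1}^s(\psi-\phi)M\ge0$ on that interval, a contradiction.
\end{proof}

We turn to necessity. Assume that $f$ is nonconstant and that Theorem~\ref{thm-switch}.(ii) holds. Then
\begin{equation}\label{HJB}
\partial_tu=Lu+\kappa|\nabla u| .
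\end{equation}
By (F1) and Schauder theory, $u(t)\in C^2(E)$. By (ii) and continuity, at each point $x$ the nonzero vectors among $\nabla u(t,x)$, $t>0$, all have the same direction. Let
\[
U=\{x\in E:\nabla u(t,x)\ne0\text{ for some }t>0\},
\]
and let $\nu$ be the unit field on $U$ giving this direction. The set $U$ is open and nonempty. By interior parabolic regularity, $u$ is smooth wherever $\nabla u\ne0$. So $\nu$ is smooth. On $(0,\infty)\times U$, equation \eqref{HJB} reads $\partial_tu=Lu+\kappa\nu\cdot\nabla u$, and hence $u$ is smooth there. We say that $\nu$ is \emph{closed} if it is locally a gradient.

\begin{lemma}[Dichotomy]\label{lem-dich}
Either $\nu$ is closed on $U$, or $f$ is a $\kappa$-eigenfunction.
\end{lemma}

\begin{proof}
Suppose that the one-form dual to $\nu$ has nonzero exterior derivative at $x_0\in U$. Choose $t_0$ such that $F=u(t_0)$ has $\nabla F(x_0)\ne0$. Near $x_0$ this one-form is $\mathrm dF/|\nabla F|$, so $F$ and $\alpha=|\nabla F|^2$ have independent differentials at $x_0$. Take them as the first two coordinates of a coordinate box $O$.

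On $O$ we have $u(t)=\Phi(t,F)$ with $\partial_F\Phi\ge0$, and \eqref{HJB} becomes
\begin{equation}\label{local}
\partial_t\Phi=\alpha\,\partial_F^2\Phi+\gamma\,\partial_F\Phi,\qquad\gamma=LF+\kappa|\nabla F| .
\end{equation}
Taking $t=t_0$ shows that $\gamma$ depends on $F$ only. Differentiating \eqref{local} with respect to $\alpha$ then gives $\partial_F^2\Phi=0$. So $u(t)=A(t)F+A_0(t)$ on $O$, with $A(t_0)=1$ and $A_0(t_0)=0$. Now \eqref{local} shows that $\gamma=c-\lambda F$ for some constants, and that $A'=-\lambda A$ and $A_0'=cA$.

It follows that $w=\partial_tu+\lambda u-c$ vanishes on $(0,\infty)\times O$. Since $\partial_tw=L_bw$ on $E$, unique continuation (F4) gives $w\equiv0$. Therefore $u(t)=e^{-\lambda(t-t_0)}F+A_0(t)$ on all of $E$. Letting $t\to0$, we see that $f$ is a $\kappa$-eigenfunction.
\end{proof}

In the closed case, the level sets are locally parallel. To obtain a fibration of the whole manifold, we must also control $E\setminus U$, about which nothing is known a priori. We do so in \ref{app-a}, where we prove the following.

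\begin{proposition}[Global Structure]\label{prop-global}
If $\nu$ is closed, then $f$ is $\kappa$-isoparametric, and $b=\epsilon_j\kappa\nabla r$ a.e.\ over $I_j$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Part (b) and the last assertion follow from Theorem~\ref{thm-switch}, Lemmas \ref{lem-suff} and \ref{lem-dich}, and Proposition~\ref{prop-global}.

For (a), recall that the fibers of $r$ are connected. So the field $\epsilon_j\kappa\nabla r$ is a gradient exactly when some continuous function on $I$ has derivative $\epsilon_j\kappa$ on each $I_j$. This always holds on a segment, and it means that $\sum_j\epsilon_j|I_j|=0$ on a circle. Sufficiency now follows from Lemma~\ref{lem-suff}. Conversely, if $\mathbf P^{\nabla W}$ is $f$-greatest in $\Qrev$, then $\kappa\nu=\nabla W$ on $U$ by Theorem~\ref{thm-switch}. So $\nu$ is closed, and Proposition~\ref{prop-global} applies.

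In (c), sufficiency follows from (b). For necessity, notice that $f$ and $-f$ cannot both be $\kappa$-eigenfunctions. Adding the two equations would make $|\nabla f|$ an affine function of $f$ which vanishes at $\max f$ and at $\min f$, and so $f$ would be constant. By (b) and symmetry, we may thus assume that $f=\phi\circ r$ is $\kappa$-isoparametric and that $-f$ is a $\kappa$-eigenfunction. The direction field of $-f$ is then $-\nabla f/|\nabla f|$. It is locally equal to $\pm\nabla r$ on a dense open subset of its domain, so it is closed. By Proposition~\ref{prop-global}, $-f$ is $\kappa$-isoparametric too.
\end{proof}

\subsection{Consequences for the Ergodic Limits}

The statement becomes simpler for events, and also under positive curvature. In both cases the answer does not depend on $\kappa$, or on which of the two families we use.

\begin{corollary}[Events]\label{cor-event}
Let $A\subset E$ be a smooth closed domain with nonempty connected boundary, and let $f=\mathbf 1_A$. The following are equivalent: $\mathbf Q$ has an $f$-greatest element; $\mathbf Q$ has an $f$-least element; one of the inequalities \eqref{gap} is an equality; $A=\{r\ge c\}$ for an isoparametric fibration $r$ onto a segment. In this case,
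\[
\mathcal R(f)=\frac{\int_Ae^{\kappa r}\dd\mu}{\int_Ee^{\kappa r}\dd\mu},
\qquad
\mathcal R^-(f)=\frac{\int_Ae^{-\kappa r}\dd\mu}{\int_Ee^{-\kappa r}\dd\mu}.
\]
\end{corollary}

\begin{proof}
Neither $f$ nor $-f$ is a $\kappa$-eigenfunction. If an extremal element exists, then $f=\phi\circ r$ with $\phi$ piecewise monotone. So $\phi$ has finitely many jumps, each giving one component of $\partial A$. There is thus exactly one jump, and $I$ is a segment. The rest follows from Theorems \ref{thm-switch} and \ref{thm-main}, with $W=\pm\kappa r$.
\end{proof}

\begin{corollary}[Positive Curvature]
Suppose that $CD(\rho,\infty)$ holds with $\rho>0$, or that $H^1_{\mathrm{dR}}(E)=0$. Then $\mathbf Q$ has least and greatest elements for some nonconstant observable if and only if $E$ has an isoparametric fibration.
\end{corollary}

\begin{proof}
Necessity follows from Theorem~\ref{thm-main}. If $r$ is a fibration onto a segment, we can take $f=r$. It remains to exclude the circle. In that case $\mathrm dr$ is a closed form without zeros, so it is not exact. Moreover, Bochner's formula for a function with $|\nabla r|=1$ gives
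\begin{equation}\label{bochner}
\nabla r\cdot\nabla Lr=-|\nabla^2r|^2-(\mathrm{Ric}+\nabla^2V)(\nabla r,\nabla r)\le-\rho .
\end{equation}
So $\beta'\le-\rho$, which is impossible on a circle when $\rho>0$.
\end{proof}

\begin{example}[Round Spheres]
Let $E=\mathbb S^n$, with $V$ constant. The events in Corollary~\ref{cor-event} are the domains bounded by the classical isoparametric hypersurfaces \citep{munzner}, whose classification was completed by \citet{chi}. On $\mathbb S^2$ they are the caps, and for a hemisphere
\[
\mathcal R(\mathbf 1_A)=\frac{e^{\kappa\pi}-\kappa e^{\kappa\pi/2}}{1+e^{\kappa\pi}}.
\]
In higher dimensions they include the inhomogeneous examples of \citet{fkm}. So extremal models need not come from a group of isometries acting transitively on the level sets.
\end{example}

On many state spaces, there are no extremal models at all.

\begin{corollary}[Strict Gain from Switching]\label{cor-strict}
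Suppose that $E$ is a surface of negative Euler characteristic, or that all nonconstant eigenfunctions of $L$ are Morse functions. Let $\kappa>0$, and let $f\in B(E)$ be nonconstant. Then $\Qrev$ has neither an $f$-least nor an $f$-greatest element, and both inequalities in \eqref{gap} are strict. For $\Qall$, at least one of them is strict. In particular, neither family is compact for $f$.
\end{corollary}

For constant $V$, the Morse hypothesis holds for a generic metric \citep{uhl}.

\begin{proof}
By Theorems \ref{thm-switch} and \ref{thm-main}, it suffices to exclude isoparametric fibrations.

A surface with an equidistant fibration onto a circle is a circle bundle, so its Euler characteristic is zero. If $I$ is a segment, then following the gradient lines shows that $r$ measures the distance from each end fiber. The surface is then the union of two disk bundles, over points or circles, glued along their boundaries. Its Euler characteristic is thus nonnegative.

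Now let $r$ be any isoparametric fibration. By \eqref{average}, the orthogonal projection $h\mapsto\overline h\circ r$ preserves $H^1$ and is symmetric for the Dirichlet form of $L$. Hence it commutes with $L$, and its range contains two orthogonal eigenfunctions $\psi_1\circ r$ and $\psi_2\circ r$ of mean zero. Two strictly monotone functions on a segment have nonzero covariance, and no function on a circle is strictly monotone. So some $\psi_i'$ vanishes in $I^\circ$. Then $\psi_i\circ r$ has a hypersurface of critical points, and is not Morse.
\end{proof}

\begin{remark}[The Eigenfunction Alternative Occurs]
Let $L\psi_0=-\lambda_0\psi_0$, with $\lambda_0>0$ simple and $\|\psi_0\|_2=1$. Let $\Pi$ be the projection onto $\psi_0^\perp$. For $f=\psi_0+\eta$ with $\eta\perp\psi_0$, the equation $Lf+\kappa|\nabla f|=-\lambda f$ is solved by a fixed point of
\[
\eta\longmapsto-\kappa\bigl(L+\lambda(\eta)\bigr)^{-1}\Pi|\nabla f|,
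\qquad
\lambda(\eta)=\lambda_0-\kappa\int\psi_0|\nabla f|\dd\mu .
\]
For small $\kappa$, this is a contraction of the unit ball of $H^1\cap\psi_0^\perp$, and the solution is $C^2$ by elliptic regularity. Simple eigenvalues are also generic \citep{uhl}. So the second alternative in Theorem~\ref{thm-main}.(b) cannot be dropped.
\end{remark}

\section{Rigidity -- Ambiguity Not Necessarily Round}\label{general}

We now show that the topological obstruction persists for ambiguity sets without corners. For $x\in E$, let $K(x)\subset T_xE$ be a compact convex set with nonempty interior and $C^1$ boundary. Assume that its support function $\mathcal H(\xi)=\max_{v\in K(x)}v\cdot\xi$, $\xi\in T_xE$, is smooth on $TE$ away from the zero section. Let
\[
\mathbf Q_K=\{\mathbf P^b:b(x)\in K(x)\text{ for all }x\}.
\]

\begin{theorem}[Ambiguity without Corners]\label{thm-gen}
Suppose that $\mathbf Q_K$ has an $f$-greatest element, where $f\in B(E)$ is nonconstant. Then $f$ agrees a.e.\ either with a $C^2$ solution of $Lf+\mathcal H(\nabla f)=c-\lambda f$, or with a piecewise monotone function of an equidistant fibration. In particular, on a surface of negative Euler characteristic, there is no $\mathbf 1_A$-greatest element when $0<\mu(A)<1$.
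\end{theorem}

\begin{proof}
We replace $\kappa|\cdot|$ by $\mathcal H$ in the earlier arguments, and list what changes. Lemma~\ref{lem-var} only uses convexity. In Lemma~\ref{lem-loc}, let $e(x)$ be the point of $K(x)$ that maximizes $v\cdot\nabla u(t,x)$. We obtain $b\cdot\nabla u(t)=\mathcal H(\nabla u(t))$ a.e. Thus every nonzero $\nabla u(t,x)$ is an outer normal to $K(x)$ at $b(x)$. As $\partial K(x)$ is $C^1$, its direction $\nu$ does not depend on $t$. Since $\mathcal H$ is locally Lipschitz, and smooth off the zero section, the regularity of $u$ and $\nu$ is unchanged. Lemma~\ref{lem-dich} holds with $\gamma=LF+\mathcal H(\nabla F)$.

In \ref{app-a}, the coefficient becomes $B=Ls+\mathcal H(\nu)$. Along the geodesics $\Psi(p,\cdot)$, the function $\mathcal H(\partial_s\Psi)$ is smooth, and it is bounded together with its derivative by a constant depending only on $E$ and $K$. Hence Steps 1--3 are unchanged, and in Step 4 we still have a uniform upper bound on $B'$. Step 5 then gives an equidistant fibration, of which $f$ is a piecewise monotone function. The last claim follows from the proof of Corollary~\ref{cor-strict}.
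\end{proof}

\begin{example}[Corners Destroy Rigidity]
On the flat torus $[-\pi,\pi]^2$, take $L=\Delta$ and $K=[-\kappa,\kappa]^2$. Let $f$ be the indicator of $[-1,1]^2$, and let $b_i(x)=-\kappa\operatorname{sgn}x_i$. Then $P_t^bf(x)=\Phi(t,|x_1|)\Phi(t,|x_2|)$, where $\Phi(t,\cdot)$ is a Neumann evolution on $[0,\pi]$, which is nonnegative and nonincreasing. So $b\cdot\nabla P^b_tf=\mathcal H(\nabla P_t^bf)$, and $\mathbf P^b$ is $f$-greatest by \eqref{duhamel}. Neither conclusion of Theorem~\ref{thm-gen} holds, since $f$ jumps along a curve that is not smooth.
\end{example}

\section{Conclusion}\label{concl}

For ambiguous drifts on a closed manifold, we showed that (i) extremal elements exist exactly when the static and the switching ergodic bounds coincide; (ii) up to nonlinear eigenfunctions, this happens exactly for $\kappa$-isoparametric observables; and (iii) the topology of the state space alone can rule it out.

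Two questions remain open. For profiles that are not monotone, we have reduced the problem to the one-dimensional matching condition in Definition~\ref{def-obs}, but we have not listed its solutions. Also, our global argument uses the compactness of $E$. For the Ornstein-Uhlenbeck generator on $\mathbb R^n$, the natural candidates for the fibers are parallel hyperplanes, centered spheres, and centered cylinders.

\appendix

\section{Proof of Proposition \ref{prop-global}}\label{app-a}

The analysis of focal sets in Step 3 is in the spirit of \citet{wang}. His theorem does not apply directly, because we only know that $u(t)$ is $C^2$, and that $|\nabla u(t)|$ is \emph{locally} a function of $u(t)$ away from critical points. We write $Z=E\setminus U$.

\emph{Step 1: Compact Leaves.} Locally on $U$, we have $\nu=\nabla s$ for a smooth function $s$ with $|\nabla s|=1$. So the integral curves of $\nu$ are geodesics. Moreover $u=\Phi(t,s)$ and $|\nabla u|=\partial_s\Phi$, and \eqref{HJB} reads
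\begin{equation}\label{oneD}
\partial_t\Phi=\partial_s^2\Phi+B\,\partial_s\Phi,\qquad B=Ls+\kappa .
\end{equation}
At each point, $\partial_s\Phi>0$ for some $t$. Hence $B$ is a function of $s$.

Call \emph{leaves} the maximal connected integral hypersurfaces of $\nu^\perp$ in $U$. The functions $u(t)$, $|\nabla u(t)|$ and $B$ are constant on leaves. Given a leaf $\Sigma$, choose $t$ such that $u(t)=c$ and $|\nabla u(t)|=c'>0$ on it. The compact set $\{u(t)=c,\ |\nabla u(t)|=c'\}$ is a union of leaves, and is open in the regular part of $\{u(t)=c\}$. So it is a compact hypersurface, and $\Sigma$ is one of its components.

\emph{Step 2: Tubes.} Define $\Psi(p,s)=\Psi_s(p)=\exp_p(s\nu(p))$ on $\Sigma\times\mathbb R$. Let $(a,a')\ni0$ be the maximal interval with $\Psi(\Sigma\times(a,a'))\subset U$. On this interval $\Psi$ is the flow of $\nu$, which maps leaves to leaves. So $u(t)\circ\Psi=\Phi(t,s)$ and $|\nabla u(t)|\circ\Psi=\partial_s\Phi(t,s)$.

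If $s_1<s_2$, then $\Phi(t,s_1)<\Phi(t,s_2)$ for some $t$. Thus $\Psi$ is a diffeomorphism from $\Sigma\times(a,a')$ onto an open set, which we call a \emph{tube}. Since $|\nabla s|=1$, the tube contains a metric ball of any radius less than $(a'-a)/2$. It is not compact, so it differs from $E$, and therefore $a'-a<\infty$.

By maximality, some point of $\Psi_{a'}(\Sigma)$ lies in $Z$. Hence $\partial_s\Phi(t,a')=0$ for all $t$, and so $\Psi_{a'}(\Sigma)\subset Z$. The same holds at $a$. We call these two sets the \emph{ends} of the tube. They form its boundary, so the tubes are exactly the components of $U$.

The function $w=\partial_s\Phi\ge0$ solves
\begin{equation}\label{w}
\partial_tw=\partial_s^2w+\partial_s(Bw).
\end{equation}
For $a<s<a'$, the function $w(\cdot,s)$ is analytic and not identically zero. By the strong maximum principle, $w>0$ on $(0,\infty)\times(a,a')$. In particular, $u(1)$ takes different values on the two ends, so they are disjoint.

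\emph{Step 3: The Ends.} We claim that each end is a connected closed submanifold which is open in $Z$. We treat $N=\Psi_{a'}(\Sigma)$, as the other end is analogous.

Let $J(p,s)$ be the signed Jacobian of $\Psi$ with respect to $\mu$. The order of vanishing of $J(p,\cdot)$ at $a'$ equals $k=\dim\ker\mathrm d\Psi_{a'}(p)$. This is the classical fact that, among the Jacobi fields of the normal variation, those vanishing at $a'$ have independent derivatives there, orthogonal to the values of all the others. On the tube, $\partial_s\log J=Ls$, which differs from $B$ by a bounded function. So
\[
k=\lim_{s\uparrow a'}(s-a')B(s)
\]
does not depend on $p$. Hence $\Psi_{a'}$ has constant rank. It maps a small neighborhood of $p$ onto a submanifold $N_p\subset Z$ of codimension $k+1$, through $x=\Psi_{a'}(p)$. It suffices to prove that $Z$ coincides with $N_p$ near $x$.

Suppose that $k\ge1$. The component $C$ of $\Psi_{a'}^{-1}(x)$ through $p$ is a closed $k$-manifold. By the rank theorem, the image of $\mathrm d\Psi_{a'}$ equals $T_xN_p$ all along $C$. By the Gauss lemma, $q\mapsto-\partial_s\Psi(q,a')$ maps $C$ into the unit normal sphere of $N_p$ at $x$. This map is continuous and injective. The sphere is connected and $k$-dimensional, so the map is onto, by invariance of domain. The same applies at every point of $N_p$. Thus all short geodesics leaving $N_p$ orthogonally enter the tube, and $Z=N_p$ near $x$.

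Suppose that $k=0$. Then $B$ is smooth up to $a'$. Hopf's boundary lemma, applied to \eqref{w}, gives $\partial_sw(1,a')<0$. So the Hessian of $u(1)$ at $x$ is negative in the direction normal to $N_p$. Since $u(1)\in C^2$ and its gradient vanishes on $N_p$, the gradient is nonzero near $x$ on both sides of $N_p$. Again $Z=N_p$ near $x$, and the claim is proved.

In particular, every end $N$ is a component of $Z$. A small tubular neighborhood of $N$, with $N$ removed, lies in $U$. It has two components if $N$ is a two-sided hypersurface, and one otherwise. Each component lies in a tube having $N$ as an end. The gradient lines of such a tube meet $N$ orthogonally, so its leaves near $N$ are components of the level sets of $d(\cdot,N)$. Hence a tube occupies exactly one of these components, and there its coordinate is $\pm d(\cdot,N)$ plus a constant.

The tubes are thus arranged in \emph{chains}, in which consecutive tubes share a two-sided hypersurface. By the case $k=0$, the field $\nu$ reverses its direction across each shared end.

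\emph{Step 4: Chains Are Finite.} In an infinite chain, all tubes but at most one have $k=0$ at both ends. On such a tube, \eqref{oneD} is a regular Sturm-Liouville evolution with Neumann conditions. Let $\lambda$ be its first nonzero eigenvalue. The corresponding eigenfunction $\psi$ is strictly monotone and nonzero at both endpoints. As $\Phi(1,\cdot)$ is also strictly monotone, its component along $\psi$ is nonzero. So the value of $u(t)$ on either end is
\[
c_0+c_1e^{-\lambda t}(1+o(1))\quad\text{as }t\to\infty,\qquad c_1\ne0 .
\]
Consecutive tubes of this kind therefore have the same $\lambda$.

The derivative $y=\psi'$ vanishes at $a$ and $a'$, and solves $y''+(By)'=-\lambda y$. Hence
\[
\lambda\int y^2=\int(y')^2-\frac12\int B'y^2\ge\Bigl(\frac{\pi^2}{(a'-a)^2}-\frac12\sup B'\Bigr)\int y^2 .
\]
By \eqref{bochner}, $B'\le-\rho$. So the lengths $a'-a$ are bounded below along the chain. By Step 2, $E$ then contains infinitely many disjoint balls of a fixed radius, which is impossible.

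\emph{Step 5: The Fibration.} The union of the closed tubes in a maximal chain is compact by Step 4, and open by Step 3. So it equals $E$. Placing the coordinate intervals end to end, we get a map $r$ from $E$ onto a segment or a circle $I$, cut into segments $I_j$. Near a shared end, $r$ is a signed distance plus a constant, so it is smooth there. Thus $r$ is an equidistant fibration, and $\nu=\epsilon_j\nabla r$ over the interior of $I_j$, with alternating signs.

Each $u(t)$ is a function of $r$ with monotonicity $\epsilon_j$ on $I_j$. The same is true of $f$, which is the $\mathbb L^2$ limit of $u(t)$ as $t\to0$.

Since $Ls=B-\kappa$, the function $Lr$ is constant on the fibers in $U$, and by continuity on those over the cut points. So $r$ is isoparametric. In the coordinate $r$, equation \eqref{oneD} has drift $\beta+\epsilon_j\kappa$, the logarithmic derivative of $m(s)e^{\epsilon_j\kappa s}$. The profile of $u(t)$ is $C^1$ on $I_j$, with derivative zero at both endpoints. It is therefore the Neumann evolution $\Phi_j$. These evolutions agree at the cut points because $u(t)$ is continuous. Finally, $b=\kappa\nu$ a.e.\ on $U$, and $Z$ is a null set. \hfill$\square$

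\section{Background Notions}\label{app-b}

\subsection{Parabolic and Transport Equations}

We use the following standard facts. Here $b$ is a bounded Borel field, $H^{k,p}$ is the Sobolev space, and $H^k=H^{k,2}$.

\begin{itemize}
\item[(F1)] For $1<p<\infty$, the operator $L_b$ with domain $H^{2,p}$ generates an analytic semigroup on $\mathbb L^p$, being a first-order perturbation of $\Delta$ \citep{lunardi}. So for $f\in B(E)$, the map $t\mapsto P_t^bf$ is real analytic from $(0,\infty)$ into $H^{2,p}$, and into $C^{1,\alpha}$ for $\alpha<1$. By interpolation with $p$ large, $\|\nabla P^b_tf\|_\infty\le Ct^{-3/4}\|f\|_\infty$ on bounded time intervals.

\item[(F2)] On bounded time intervals, the transition density with respect to $\mu$ satisfies two-sided Gaussian bounds \citep{aronson}. In particular, $p^b_t(x,y)\le Ct^{-n/2}$, and $p^b_t(x,y)\ge ct^{-n/2}$ when $d(x,y)^2\le t$. For fixed $t$, it is bounded below by a positive constant.

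\item[(F3)] Consequently, $\mathbf P^b$ has a unique invariant probability $\mu_b$, which is equivalent to $\mu$, and $P^b_tf\to\mu_b(f)$ uniformly. If $b=\nabla W$, then $L_b$ is self-adjoint in $\mathbb L^2(\mu_b)$ with compact resolvent. Its eigenfunctions are $C^1$, and their span is dense in $H^1$ and in $C(E)$.

\item[(F4)] If $w\in C^1((0,\infty);H^2)$ solves $\partial_tw=L_bw$ and vanishes on $(0,\infty)\times O$, with $O$ open and nonempty, then $w\equiv0$ \citep{ss}.

\item[(F5)] Let $\xi$ be a bounded, compactly supported $H^1$ vector field on $\mathbb R^n$ with bounded divergence. It has a flow $X_s$ such that $s\mapsto X_s(x)$ is an integral curve for a.e.\ $x$. For bounded $h$, the function $h\circ X_s$ is the unique bounded weak solution of $\partial_sv=\xi\cdot\nabla v$ with $v(0)=h$ \citep{dl}. In particular, if $\int h\operatorname{div}(\eta\xi)\dd x=0$ for all test functions $\eta$, then $h\circ X_s=h$ a.e., for every $s$.
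\end{itemize}

\subsection{Proof of Lemma \ref{lem-limit}}

Refining a partition increases the composition in the definition of $T_t$. So $T_tf$ is a directed supremum of lower semicontinuous functions, and such suprema commute with integration. Since $\mathbf P^0\in\mathbf Q$, we get
\begin{equation}\label{sandwich}
P^0_\tau T_tf\le T_{t+\tau}f\le T_\tau T_tf,\qquad t,\tau>0 .
\end{equation}
In particular, the intervals $[\inf T_tf,\sup T_tf]$ are nested.

Let $0\le h\le1$. Put $v=P^0_t\sqrt{1-h}$ and $z=1-e^{-\kappa^2t/2}v^2$. For $|b|\le\kappa$,
\[
(\partial_t-L_b)z=e^{-\kappa^2t/2}\Bigl(\frac{\kappa^2}2v^2+2|\nabla v|^2+2v\,b\cdot\nabla v\Bigr)\ge0 .
\]
Hence $\overline T_\tau z(t)\le z(t+\tau)$, and $T_1h\le z(1)$. By (F2), there is $c>0$, independent of $h$, such that
\[
c\,\mu(h)\le P_1^0h,\qquad T_1h\le1-c\,(1-\mu(h))^2 .
\]
Apply this to $T_tf$, rescaled to take values in $[0,1]$. By \eqref{sandwich}, the oscillation of $T_tf$ shrinks by a fixed factor in each unit of time. This proves uniform convergence. The inequalities \eqref{gap} follow from $T_tf\ge P^b_tf$ and (F3).

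For $\Qrev$, the extrema are attained by the Arzel\`a-Ascoli theorem. For $\Qall$, the density $\varrho=\mathrm d\mu_b/\mathrm d\mu$ is the unique probability density in $H^1$ such that
\[
\int\nabla\varrho\cdot\nabla h\dd\mu=\int\varrho\,b\cdot\nabla h\dd\mu,\qquad h\in H^1 .
\]
Taking $h=\varrho$ gives $\|\nabla\varrho\|_2\le\kappa\|\varrho\|_2$. Together with $\|\varrho\|_1=1$ and Nash's inequality, this bounds $\varrho$ in $H^1$, uniformly in $b$. Along a subsequence of an extremizing sequence, $b$ converges weakly-$*$, while $\varrho$ converges weakly in $H^1$ and strongly in $\mathbb L^2$. The equation passes to the limit, so the extremum is attained. \hfill$\square$

\end{document}
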